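# The Limits of Data Smoothing: Sharp Rates for Reward Overfitting in Bandits with Long-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward models for Reinforcement Learning from Human Feedback (RLHF) overfit long-tailed preference data. Zhu, Jordan and Jiao (2024) exhibit this in a $K$-armed Bradley–Terry–Luce bandit and propose softening the labels. We determine how much any remedy can achieve in that model when the rewards are not assumed bounded.

With $n$ comparisons from a worst-case distribution and $K\ge3$, the minimax excess cross-entropy of a reward model is $\Theta\big(\frac{K^2}{n}\log(1+\frac n{K^2})\big)$. Predictors that need not come from a reward are known to attain $O(K\log n/n)$. When both arms are drawn from one policy, the worst-case rate is $\Theta(\sqrt{K/n})$ for $4\le K\le n\le K^3$. We also give the rate, up to constants, for each long-tailed policy that is not concentrated on one arm. Finally, for $4\le K\le n\le K^2$, there is a policy under which any reward learner with worst-case squared probability error $O(\frac Kn\log\frac{2n}K)$ has worst-case excess cross-entropy $\Omega(1/\log\frac{2n}K)$.

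The lower bounds hold even if the learner is told the true reward of every arm in its data. The upper bounds are attained by maximum likelihood over a box.

## 1 Introduction

In RLHF, a reward model is fitted to pairwise comparisons and judged by its cross-entropy on held-out comparisons. This test loss often starts to rise after one epoch (Ouyang et al., 2022). Zhu, Jordan and Jiao (2024) reproduce the effect in a multi-armed bandit, where one rarely compared arm can give the maximum likelihood estimator (MLE) infinite population loss. They propose Iterative Data Smoothing (IDS), which mixes the model's predictions into the labels and is meant to work without a bound on the rewards.

Their lower bound concerns one estimator, and they give no bound on the population loss of IDS. This leaves two questions.

- **How much overfitting can be removed?** The model is correctly specified and has $K$ parameters, so one might expect a good algorithm to reach excess loss near $K/n$.
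- **Are noisy labels the obstacle?** If so, sufficiently good soft labels should remove it.

We show that the optimal rate can be polynomially slower than $K/n$, and that it stays so when the soft labels are exact.

### 1.1 Main Results

The obstacle is that **a reward model must place every arm on one line**. Here is the informal picture. Suppose half of the arms are common and strongly ordered, and each of the others is drawn with probability $1/n$. A model that spreads the common arms over an interval of length $R\le K$ pays about $1/R$ for the pairs it fails to separate. Many rare arms never appear in the data, and each could belong at the top or at the bottom. Wherever the model places them, it pays about $RK/n$. The sum is at least of order $\sqrt{K/n}$. A general pairwise predictor avoids this cost by answering $1/2$ on every pair that contains an unseen arm.

We prove the following rates for the excess cross-entropy.

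| Comparisons | True rewards | Optimal rate for reward models | Attainable by pairwise predictors |
|---|---|---|---|
| Worst distribution, $K\ge3$ | unbounded | $\frac{K^2}{n}\log(1+\frac n{K^2})$ | $\frac{K\log n}n$ |
| Worst distribution, $K\ge3$ | range $B\in[1,K]$ | $\min\{1,\frac{KB}n\}$ | $\frac{K\log n}n$ |
| Worst single policy, $4\le K\le n\le K^3$ | unbounded | $\sqrt{K/n}$ | $\frac{K\log n}n$ |
| Zipf policy, fixed $s>1$, $K\ge2n^{1/s}$, $n$ large | unbounded | $n^{-(1-\frac1s)(1-\frac1{2s})}$ | $n^{-(1-\frac1s)}\log n$ |

The third column is tight up to constants, with no logarithmic gap. The fourth follows from Qian, Rakhlin and Zhivotovskiy (2024). The last two rows are cases of a formula for individual policies (Theorem 2.2).

We also prove a trade-off between cross-entropy and the squared error of the predicted probabilities (Theorem 2.4). In the example above, pushing the squared error below order $\sqrt{K/n}$ forces the worst-case test loss up.

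### 1.2 Related Work

**Reward learning and pairwise comparisons.** Our formulation is that of Zhu, Jordan and Jiao (2024), including comparison distributions that depend on $n$. Their Theorem 2.2 is the closest earlier result. Hajek, Oh and Xu (2014) and Shah et al. (2016) analyze the box-constrained MLE, and Zhu, Jordan and Jiao (2023) extend that analysis to RLHF. These upper bounds carry factors exponential in the reward range. Bong and Rinaldo (2022), Han, Luo and Xu (2026), and Yang and Ma (2026) estimate the rewards themselves under conditions on the comparison graph. Li and Xu (2026) give an excess-risk lower bound of parametric order for utilities with finitely many parameters.

**Proper and improper logistic regression.** A reward model is a proper logistic predictor with features $e_a-e_{a'}$. Hazan, Koren and Levy (2014) prove slow rates for proper predictors, using distributions that do not follow the logistic model. Our instances do follow it. Improper predictors avoid those slow rates (Foster et al., 2018; Mourtada and Gaïffas, 2022; Qian, Rakhlin and Zhivotovskiy, 2024).

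In the well-specified case, Chardon, Lerasle and Mourtada (2024) obtain parametric rates under regular designs. Chardon, Pathak and Zhivotovskiy (2026) show that the in-sample log-likelihood ratio in dimension $d\le n$ has expectation $O(d\log(en/d))$ for every design and parameter. Our results rule out an analogous bound on the population loss of any proper estimator.

**Long tails and test loss.** Lower bounds from unseen points go back to Ehrenfeucht et al. (1989). Hutter (2021) derives the learning curve $n^{-(1-1/s)}$ from the unseen mass of a Zipf law. The further factor $1-\frac1{2s}$ in our exponent comes from the interaction between seen and unseen arms. Guo et al. (2017) and Soudry et al. (2018) observe test loss rising while accuracy improves, for particular training procedures. Theorem 2.4 applies to every procedure.

## 2 Formulation

We first fix notation and the model, and then state the three limits.

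**Notations.** Let $\sigma(x)=1/(1+e^{-x})$ and $\varphi(x)=\log(1+e^{-x})$. We write $\mathsf{kl}(x^\star,x)$ for $\mathsf{KL}(\mathsf{Ber}(\sigma(x^\star))\,\|\,\mathsf{Ber}(\sigma(x)))$. The range of $r\in\mathbb R^K$ is $\max_a r_a-\min_a r_a$. The letters $c,C$ denote positive constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. They are universal unless stated otherwise.

### 2.1 Reward Learning in Multi-Armed Bandits

The arms have true rewards $r^\star\in\mathbb R^K$. Each of $n$ independent samples consists of a pair $(a,a')\sim\mu$ and a label, which prefers $a$ with probability $\sigma(r^\star_a-r^\star_{a'})$. The excess population cross-entropy of a reward $r$ is

$$\mathcal E_{\mathsf{CE}}(r)=\mathcal L_{\mathsf{CE}}(r)-\mathcal L_{\mathsf{CE}}(r^\star)=\mathbb E_{(a,a')\sim\mu}\,\mathsf{kl}(r^\star_a-r^\star_{a'},\,r_a-r_{a'}).$$

A *learner* is any map, possibly randomized, from the data to a vector $\hat r\in\mathbb R^K$. This includes IDS with any step sizes and stopping rule, pessimistic MLE, and averages of rewards over an ensemble. Validation data count toward $n$.

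An *informed learner* also receives $\mu$ and the true reward of every arm that appears in the data. It can therefore replace each label by the exact preference probability. All our lower bounds hold for informed learners.

All our upper bounds for reward models use the ordinary learner $\hat r_B$, which minimizes the empirical cross-entropy over $[0,B]^K$.

For comparison we use the following result of Qian, Rakhlin and Zhivotovskiy (2024, Section 1). Given $n\ge2$ independent samples from any distribution on $\mathbb R^d\times\{\pm1\}$, one can construct a probability assignment whose expected log loss exceeds the infimum over all logistic models by $O(d\log n/n)$. With features $e_a-e_{a'}$, this gives a pairwise predictor with excess cross-entropy $O(K\log n/n)$ for all $\mu$ and $r^\star$.

### 2.2 Overfitting under Arbitrary Comparisons

**Theorem 2.1 (Optimal overfitting at every reward range).** *Let $K\ge3$, $n\ge1$ and $B\in[1,\infty]$, and put*

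$$\rho=\min\Big\{\frac{KB}n,\ \frac{K^2}n\log\Big(1+\frac n{K^2}\Big)\Big\}.$$

1. *There is a distribution $\mu$ under which every informed learner has $\mathbb E\,\mathcal E_{\mathsf{CE}}(\hat r)\ge c\rho$ for some $r^\star$ of range at most $B$.*
2. *There is a finite $B'$, depending only on $(K,n,B)$, such that $\mathbb E\,\mathcal E_{\mathsf{CE}}(\hat r_{B'})\le C\rho$ for every $\mu$ and every $r^\star$ of range at most $B$.*

See Appendix B for the proof. The hard instance is a ladder of frequently compared arms, together with rare arms that are tied with one of its two ends. Fitting the rungs forces the ends apart, and an unseen arm cannot be close to both.

In particular, the worst-case excess loss stays bounded below by a constant for all $n\le K^2$, even when the rewards lie in $[0,K]$. For three arms with unbounded rewards, the optimal rate is $\log n/n$.

### 2.3 Overfitting under a Single Sampling Policy

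In RLHF the two responses are usually drawn independently from one policy, so that $\mu=\pi\otimes\pi$. Define

$$\mathcal R_n(\pi)=\inf_{\hat r}\sup_{r^\star\in\mathbb R^K}\mathbb E\,\mathcal E_{\mathsf{CE}}(\hat r).$$

We describe this risk through three quantities:

$$T=\sum_{a:\ \pi_a\le1/n}\pi_a,\qquad D=\sum_a\min\Big\{\pi_a,\frac1n\Big\},\qquad \Phi_\pi(\varepsilon)=\varepsilon\sum_a\log\Big(1+\frac{\pi_a}{\sqrt\varepsilon}\Big).$$

Here $T$ is the mass of the tail, $nD$ is the effective number of arms, and $\Phi_\pi(0)=0$. We call $\pi$ *$\kappa$-long-tailed* at sample size $n$ if $T\ge\kappa D$.

**Theorem 2.2 (Optimal overfitting for each long-tailed policy).** *Let $\gamma\in(0,1/2]$, $\max_a\pi_a\le1-\gamma$ and $n\ge2/\gamma$. Then*

$$c\gamma^3\,\Phi_\pi(T)\ \le\ \mathcal R_n(\pi)\ \le\ C\,\Phi_\pi(D).$$

*The lower bound holds for informed learners, and the upper bound is attained by $\hat r_B$ with $B=4\Phi_\pi(D)/D$. If $\pi$ is $\kappa$-long-tailed, then $\mathcal R_n(\pi)\asymp\Phi_\pi(T)$, with constants depending only on $\gamma$ and $\kappa$.*

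The proof appears in Appendix C. It groups arms into blocks of mass at least of order $\sqrt T$ and arranges the blocks in a ladder. The unseen arms charge a price of order $T$ per unit of the ladder's length. The loss then separates into one scalar minimization per rung, and the minima add up to $\Phi_\pi(T)$ up to constants.

**Corollary 2.3.**

1. *For $4\le K\le n$,*
$$\sup_\pi\mathcal R_n(\pi)\asymp\frac{K^2}n\log\Big(1+\sqrt{\frac n{K^3}}\Big).$$
*This is of order $\sqrt{K/n}$ when $n\le K^3$.*
2. *Fix $s>1$, and let $\pi_a\propto a^{-s}$ on $K\ge2n^{1/s}$ arms. For $n\ge n_0(s)$, with constants depending only on $s$,*
$$\mathcal R_n(\pi)\asymp n^{-(1-\frac1s)(1-\frac1{2s})}.$$

Appendix D contains the calculation.

**Remark.** A pairwise predictor that knows $\pi$ attains $O(D\log n)$. To see this, apply the result quoted in Section 2.1 with features $e_a-e_{a'}$ when both arms have mass above $1/n$, and zero otherwise. The dimension is at most $nD$, and the remaining pairs cost at most $2T\log2$. For the Zipf law with $s=2$, pairwise predictors thus reach $n^{-1/2}\log n$, while the optimal rate for reward models is $n^{-3/8}$.

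### 2.4 Overfitting versus Accuracy

A second measure of a reward model is the squared error of its probabilities, or excess Brier score:

$$\mathcal E_{\mathsf{SQ}}(r)=\mathbb E_{(a,a')\sim\mu}\big(\sigma(r_a-r_{a'})-\sigma(r^\star_a-r^\star_{a'})\big)^2.$$

Both measures vanish at $r^\star$, but in finite samples they conflict. For $4\le K\le n$, the *two-level policy* gives mass $1/n$ to each of $\lfloor K/2\rfloor$ rare arms. It divides the remaining mass equally among the other arms, which we call common.

**Theorem 2.4 (Accurate reward models must overfit).** *Let $4\le K\le n$.*

1. *Under the two-level policy, every informed learner satisfies*
$$\Big(\sup_{r^\star}\mathbb E\,\mathcal E_{\mathsf{CE}}(\hat r)\Big)\cdot\max\Big\{\sup_{r^\star}\mathbb E\,\mathcal E_{\mathsf{SQ}}(\hat r),\ \frac1K\Big\}\ \ge\ \frac{cK}n .$$
2. *Let $\frac Kn\log\frac{2n}K\le b\le\sqrt{K/n}$. For every policy $\pi$ and every $r^\star$,*
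$$\mathbb E\,\mathcal E_{\mathsf{SQ}}(\hat r_{1/b})\le Cb,\qquad \mathbb E\,\mathcal E_{\mathsf{CE}}(\hat r_{1/b})\le\frac{CK}{nb}.$$

We prove this in Appendix E. When $n\le K^2$, the two parts match for every $b$ in the stated interval. At one end, both errors are of order $\sqrt{K/n}$. At the other, the squared error is $O(\frac Kn\log\frac{2n}K)$ and the excess cross-entropy is of order $1/\log\frac{2n}K$.

This bears on checkpoint selection by validation cross-entropy. Under the two-level policy with $K\ll n\le K^2$, any selection rule that achieves the optimal cross-entropy rate has worst-case squared error $\Omega(\sqrt{K/n})$. Another reward model achieves nearly the square of this error.

## 3 Methods: Range-Constrained MLE

The lower bounds suggest that the quantity to control is the range of the fitted reward, even when the true range is much larger. We bound the resulting estimation error and approximation error in turn. Write

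$$A_B=\min_{r\in[0,B]^K}\mathcal E_{\mathsf{CE}}(r).$$

### 3.1 Benefit of constraining the range

**Theorem 3.1.** *Let $1\le B<\infty$, and let $\mu$ and $r^\star\in\mathbb R^K$ be arbitrary. For any nonempty $J\subseteq[K]$, with $\tau=1-\mu(J\times J)$,*

$$\mathbb E\,\mathcal E_{\mathsf{CE}}(\hat r_B)\le C\Big(A_B+\frac{B|J|}n+B\tau\Big).$$

*Moreover, $\mathbb E\,\mathcal E_{\mathsf{SQ}}(\hat r_B)\le C\big(A_B+K\log(2B)/n\big)$.*

The estimator needs neither $\mu$ nor $J$. The proof, in Appendix F, first bounds the Hellinger error. Converting that bound directly to cross-entropy would multiply $A_B$ by $B$, which would make the bound useless for Theorem 2.2. We therefore treat large losses separately. They are averages of indicator functions from families of size at most $16^{|J|}$, so they concentrate uniformly with no logarithmic factor.

### 3.2 Cost of constraining the range

**Lemma 3.2.** *Let $\mu=\pi\otimes\pi$, $\lambda>0$ and $F=\sum_a\log(1+\pi_a/\lambda)$. For every $r^\star\in\mathbb R^K$, we have $A_{4F}\le2\lambda^2F$. In particular, $A_B\le8/B$ for all $B>0$.*

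The proof is in Appendix G. It shortens the gaps between consecutive arms so that each pair either keeps its exact reward difference or stays well separated.

## 4 Conclusions

We have determined the optimal worst-case overfitting in the bandit model of RLHF, and the optimal overfitting for each long-tailed sampling policy that is not concentrated on one arm. The results support the view of Zhu, Jordan and Jiao that cross-entropy copes poorly with long tails. They also show that part of the difficulty has nothing to do with label noise, so no relabeling scheme can remove it.

The slow rates require a wide true reward range: for constant range, Theorem 2.1 gives $O(K/n)$. The model is tabular, so nothing about an unseen arm can be inferred from features. The bounds of Theorem 2.2 need not match when $T\ll D$, and we make no claim about overoptimization. Whether IDS itself can be tuned to attain the rates of Theorem 2.2 is not settled here.

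## References

- Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory*.
- Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*.
- Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*.
- Bong, H. and Rinaldo, A. (2022). Generalized results for the existence and consistency of the MLE in the Bradley–Terry–Luce model. *ICML*.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
- Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
- Ehrenfeucht, A., Haussler, D., Kearns, M. and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*.
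- Foster, D., Kale, S., Luo, H., Mohri, M. and Sridharan, K. (2018). Logistic regression: the importance of being improper. *COLT*.
- Guo, C., Pleiss, G., Sun, Y. and Weinberger, K. (2017). On calibration of modern neural networks. *ICML*.
- Hajek, B., Oh, S. and Xu, J. (2014). Minimax-optimal inference from partial rankings. *NeurIPS*.
- Han, R., Luo, Y. and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.
- Hazan, E., Koren, T. and Levy, K. (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT*.
- Hutter, M. (2021). Learning curve theory. arXiv:2102.04074.
- Li, Y. and Xu, H. (2026). Error bounds for statistical estimators in BTL model with parametric multivariate utility functions. arXiv:2609.26326.
- Mourtada, J. and Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*.
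- Ouyang, L. et al. (2022). Training language models to follow instructions with human feedback. *NeurIPS*.
- Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2024). Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621.
- Shah, N., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K. and Wainwright, M. (2016). Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. *JMLR*.
- Soudry, D., Hoffer, E., Nacson, M., Gunasekar, S. and Srebro, N. (2018). The implicit bias of gradient descent on separable data. *JMLR*.
- Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
- Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*.
- Zhu, B., Jordan, M. I. and Jiao, J. (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.
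- Zhu, B., Jordan, M. I. and Jiao, J. (2024). Iterative data smoothing: mitigating reward overfitting and overoptimization in RLHF. arXiv:2401.16335.

## Appendix A. Preliminaries

The upper bounds in Appendices B–E use Theorem 3.1 and Lemma 3.2. The proofs of those two results, in Appendices F and G, rely only on this appendix.

Let $h$ be the binary entropy. Then

$$\mathsf{kl}(x^\star,x)=\sigma(x^\star)\varphi(x)+\sigma(-x^\star)\varphi(-x)-h(\sigma(x^\star)).$$

This is convex in $x$, with derivative $\sigma(x)-\sigma(x^\star)$, and $\mathsf{kl}(0,x)=\log\cosh(x/2)$. We use three further facts.

**(A1)** If $x\le x^\star$, then $\mathsf{kl}(x^\star,x)\le e^{-x}$. Indeed, the term $\sigma(-x^\star)\log\frac{\sigma(-x^\star)}{\sigma(-x)}$ of the divergence is nonpositive, and the other term is at most $\varphi(x)\le e^{-x}$.

**(A2)** Suppose $\mu=\pi\otimes\pi$ and all true rewards are multiples of $\Lambda>0$. The formula above gives

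$$\mathcal E_{\mathsf{CE}}(r)\ge\sigma(\Lambda)G(r)-h(\sigma(\Lambda)),\qquad G(r)=\sum_{a,a':\ r^\star_a>r^\star_{a'}}2\pi_a\pi_{a'}\,\varphi(r_a-r_{a'}).$$

Letting $\Lambda\to\infty$, a lower bound on the prior average of $\mathbb E\,G(\hat r)$ that holds for all large $\Lambda$ is also a lower bound on $\sup_{r^\star}\mathbb E\,\mathcal E_{\mathsf{CE}}(\hat r)$.

**(A3)** If $0\le N\le N_0$ and $\mathbb EN\ge pN_0>0$, then $\mathbb P(N\ge pN_0/2)\ge p/2$. This follows from $\mathbb EN\le pN_0/2+N_0\,\mathbb P(N\ge pN_0/2)$.

**Priors.** In each lower bound, certain rare arms independently take one of two rewards with equal probability, and all other rewards are fixed. The sampled pairs are independent of $r^\star$. Hence, conditionally on everything an informed learner receives and on its internal randomness, each unseen rare arm still takes its two values with equal probability. We call this conditional law the posterior.

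## Appendix B. Proof of Theorem 2.1

Put $z=n/K^2$, so that $\rho=\min\{KB/n,\ \log(1+z)/z\}\le1$.

**Lower bound.** Let

$$k=\Big\lfloor\frac{K-1}2\Big\rfloor\ge\frac K4,\qquad m=\min\{\lfloor B\rfloor,k\},\qquad g=\min\Big\{\frac Bm,\ 1+\log(1+z)\Big\}\ge1.$$

Take ladder arms $0,\dots,m$ with $r^\star_j=jg$, and $k$ rare arms with rewards uniform on $\{0,mg\}$. Any remaining arms have reward $0$ and are never sampled. The range is $mg\le B$.

Under $\mu$, each rare arm is paired with arm $0$ with probability $\eta=1/(4\max\{n,k\})$, and with arm $m$ with the same probability. The remaining mass is at least $1/2$ and is divided equally among the $m$ pairs $(j,j-1)$.

A given rare arm is seen with probability at most $2\eta n\le1/2$. By (A3), with probability at least $1/4$ there are at least $k/4$ unseen rare arms. Work on this event, and let $R=\hat r_m-\hat r_0$.

By convexity, the ladder pairs contribute at least $\frac12\mathsf{kl}(g,R/m)$. An unseen arm $u$ is tied with each end of the ladder with posterior probability $1/2$. Its posterior expected contribution is therefore at least

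$$\frac\eta2\Big(\log\cosh\frac{\hat r_u-\hat r_0}2+\log\cosh\frac{\hat r_m-\hat r_u}2\Big)\ge\eta\log\cosh\frac R4 .$$

If $R\ge mg/2$, then $\log\cosh(R/4)\ge mg\log\cosh(1/8)$, by convexity and $mg\ge1$. The unseen arms then contribute at least $c\min\{1,K/n\}\,mg$.

If $R<mg/2$, then $\sigma'(t)\ge e^{-t}/4$ for $t\ge0$ and $g\ge1$ give

$$\mathsf{kl}(g,R/m)\ge\mathsf{kl}(g,g/2)=\int_{g/2}^g\Big(t-\frac g2\Big)\sigma'(t)\,dt\ge ce^{-g/2}.$$

The Bayes risk is thus at least $c\min\{mg,\ Kmg/n,\ e^{-g/2}\}$. Each of the three terms is $\gtrsim\rho$:

- We have $mg\ge1\ge\rho$.
- If $m=\lfloor B\rfloor$, then $mg\ge B/2$. If $m=k$, then $mg\ge\min\{B,\frac K4\log(1+z)\}$. In both cases $Kmg/n\ge\rho/4$.
- We have $e^{-g/2}\ge e^{-1/2}(1+z)^{-1/2}\ge e^{-1/2}\rho$, because $\log(1+z)\le z/\sqrt{1+z}$.

**Upper bound.** We apply Theorem 3.1 with $J=[K]$. If $B$ is finite, then $A_B=0$ by translation invariance.

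Suppose $z<1$, so that $\rho\ge\min\{KB/n,\log2\}$. If $KB\le n$, take $B'=B$. Otherwise take $B'=1$, for which the excess loss is at most $\varphi(-1)\le2$.

Suppose $z\ge1$, and take $B'=\min\{B,K\log(1+z)\}\ge1$. Then $KB'/n=\rho$, and it remains to bound $A_{B'}$ when $B'<B$. Sort the arms by true reward and cap each consecutive gap at $\log(1+z)$. The result has range at most $B'$. Each nonnegative reward difference is either unchanged or reduced to a value of at least $\log(1+z)$. By (A1), $A_{B'}\le1/(1+z)\lesssim\rho$. ∎

## Appendix C. Proof of Theorem 2.2

**Upper bound.** Note that $1/n\le D\le1$. Apply Lemma 3.2 with $\lambda=\sqrt D$. Then $F\ge\log(1+1/\lambda)\ge\log2$, so $B=4F\ge1$, and $A_B\le2\Phi_\pi(D)$.

Let $J$ consist of a heaviest arm and all arms of mass above $1/n$. Then $|J|/n\le2D$ and $\tau\le2T\le2D$. Theorem 3.1 gives risk $O(DF)=O(\Phi_\pi(D))$.

Since $\Phi_\pi(\varepsilon)/\varepsilon$ is nonincreasing, $\Phi_\pi(D)\le\Phi_\pi(T)/\kappa$ for a $\kappa$-long-tailed policy. The last assertion of the theorem therefore follows from the two bounds.

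**Lower bound.** Assume $T>0$, and put

$$\lambda=\frac{\gamma\sqrt T}{28},\qquad f(p)=\log\Big(1+\frac p\lambda\Big),\qquad F=\sum_af(\pi_a).$$

Since $\lambda\le\sqrt T$, it suffices to prove a lower bound of $c\gamma\lambda^2F$.

*Step 1: the rare arms.* Sort the arms by nonincreasing mass. Among the tail arms, meaning those with $\pi_a\le1/n$, let $U$ contain the first, third, fifth, and so on. Let $V=[K]\setminus U$. The alternation gives

$$\frac T2\le\pi(U)\le\frac T2+\frac1{2n},\qquad F\le2\sum_{a\in V}f(\pi_a)+f(1).$$

After its heaviest arm is removed, $V$ still has mass at least $\gamma/4$. Indeed, if arm $1$ is not a tail arm, then $T\le1-\pi_1$, and this mass is at least $\frac{1-\pi_1}2-\frac1{2n}\ge\frac\gamma4$. If arm $1$ is a tail arm, the mass is at least $\frac12-\frac3{2n}\ge\frac\gamma4$.

*Step 2: the ladder.* Deal the arms of $V$, in order of nonincreasing mass, cyclically into a bottom pile, a top pile and a middle pile. The bottom and top piles each have mass at least $\gamma/12\ge\lambda$. Also $\sum_Vf(\pi_a)\le3\sum_{\rm middle}f(\pi_a)+2f(1)$, so

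$$F\le6\sum_{\rm middle}f(\pi_a)+5f(1).$$

Split the middle pile into blocks. Each arm of mass at least $\lambda$ forms its own block. Group the lighter arms greedily into blocks of mass in $[\lambda,2\lambda)$, leaving a remainder of mass less than $\lambda$. A grouped block of mass $w$ satisfies $\sum f(\pi_a)\le w/\lambda\le2f(w)$, and the remainder satisfies $\sum f(\pi_a)\le1$.

Call the bottom pile $Q_0$, the middle blocks $Q_1,\dots,Q_{m-1}$, and the top pile $Q_m$. Let $w_j=\pi(Q_j)\ge\lambda$. We have $1\le2f(w_0)$, and concavity gives $f(1)\le12f(w_0)/\gamma$. Hence

$$F\le12\sum_{j=1}^{m-1}f(w_j)+6+5f(1)\le\frac{66}\gamma\sum_{j=0}^mf(w_j).\tag{1}$$

Set $r^\star=j\Lambda$ on $Q_j$ and $r^\star=0$ on the remainder. Give each arm of $U$ a reward uniform on $\{-\Lambda,(m+1)\Lambda\}$.

*Step 3: the posterior loss.* Each arm of $U$ is unseen with probability at least $(1-1/n)^{2n}\ge1/16$. By (A3), with probability at least $1/32$ the unseen arms of $U$ have total mass at least $T/64$. Work on this event.

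Let $\bar r_j$ be the $\pi$-weighted average of $\hat r$ over $Q_j$, and let $g_j=\bar r_j-\bar r_{j-1}$. By Jensen's inequality, the posterior expectation of $G(\hat r)$ is at least

$$\sum_{j=1}^m2w_jw_{j-1}\varphi(g_j)+\sum_{u\in U\text{ unseen}}\pi_u\big[w_m\varphi(\hat r_u-\bar r_m)+w_0\varphi(\bar r_0-\hat r_u)\big].$$

Since $\varphi(x)\ge(-x)_+$, each bracket is at least $\frac\gamma{12}(\bar r_m-\bar r_0)_+$. As $\gamma T/768\ge\lambda^2$, the whole expression is at least

$$\sum_{j=1}^m\big[2w_jw_{j-1}\varphi(g_j)+\lambda^2g_j\big].\tag{2}$$

For $q\in(0,1]$ and any real $g$,

$$\varphi(g)+qg=(1-q)\varphi(g)+q\varphi(-g)\ge h(q)\ge q\log(1/q).$$

Apply this with $q=\lambda^2/(2w_jw_{j-1})$, and use $2x^2\ge1+x$ for $x\ge1$. The sum (2) is then at least

$$\lambda^2\sum_{j=1}^m\log\frac{2w_jw_{j-1}}{\lambda^2}\ge\frac{\lambda^2}2\sum_{j=1}^m\big(f(w_j)+f(w_{j-1})\big)\ge\frac{\gamma\lambda^2F}{132},$$

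where the last step uses (1). Thus $\mathbb E\,G(\hat r)\ge c\gamma\lambda^2F$ for every $\Lambda$, and (A2) completes the proof. ∎

## Appendix D. Proof of Corollary 2.3

The function $\Phi_\pi$ is increasing, because $\lambda\mapsto\lambda\log(1+p/\lambda)$ is nondecreasing for each $p\ge0$.

**Part 1.** Every policy has $D\le K/n$, and the proof of the upper bound in Theorem 2.2 did not use $\gamma$. By concavity of the logarithm,

$$\mathcal R_n(\pi)\lesssim\Phi_\pi(K/n)\le\frac{K^2}n\log\Big(1+\sqrt{\frac n{K^3}}\Big).$$

The two-level policy has $T\ge K/(3n)$ and $\max_a\pi_a\le1/2$. It also has at least $K/2$ arms of mass at least $1/(2K)$. Theorem 2.2 with $\gamma=1/2$ gives

$$\mathcal R_n(\pi)\gtrsim\Phi_\pi\Big(\frac K{3n}\Big)\ge\frac{K^2}{6n}\log\Big(1+\frac12\sqrt{\frac n{K^3}}\Big),$$

which is of the same order.

**Part 2.** Constants here depend on $s$. We have $a^{-s}/\zeta(s)\le\pi_a\le a^{-s}$ and $\pi_1\le1/(1+2^{-s})$. Therefore

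$$D\le\sum_a\min\{a^{-s},1/n\}\lesssim n^{1/s-1}.$$

The arms with $n^{1/s}\le a\le2n^{1/s}$ show that $T\gtrsim n^{1/s-1}$. So the policy is long-tailed, with $T\asymp n^{1/s-1}$.

The sum $\sum_a\log(1+\pi_a/\sqrt T)$ is at most $\int_0^\infty\log(1+x^{-s}/\sqrt T)\,dx\asymp T^{-1/(2s)}$. Each term with $a\le T^{-1/(2s)}$ is at least a constant, and $1\le T^{-1/(2s)}\lesssim K$. The sum is therefore of order $T^{-1/(2s)}$, and $\Phi_\pi(T)\asymp T^{1-1/(2s)}$. ∎

## Appendix E. Proof of Theorem 2.4

**Part 1.** Let $b$ denote the maximum in the statement. Let $k=\lfloor K/2\rfloor$, and let $\nu$ be uniform on the $K'=K-k$ common arms, so that $\pi\ge\nu/2$. For $\Lambda\ge5$, give the common arms rewards $\Lambda,2\Lambda,\dots,K'\Lambda$. Give each rare arm a reward uniform on $\{0,(K'+1)\Lambda\}$.

Define the spread of the output by

$$\Delta=\min_{v\in\mathbb R}\mathbb E_{a\sim\nu}|\hat r_a-v|.$$

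*A small squared error requires a large spread.* By Markov's inequality, an interval of length $4\Delta$ contains the fitted rewards of at least half of the common arms. Split it into at most $4\Delta+1$ cells of length at most $1$. By Cauchy–Schwarz, two independent draws from $\nu$ are distinct and lie in one cell with probability at least $\frac1{16(1+\Delta)}-\frac2K$.

On such a pair, the predicted probability is wrong by at least $\sigma(5)-\sigma(1)\ge1/4$. Hence

$$\mathcal E_{\mathsf{SQ}}(\hat r)\ge\frac1{64}\Big(\frac1{16(1+\Delta)}-\frac2K\Big).$$

Averaging over the prior and the data gives $\mathbb E[(1+\Delta)^{-1}]\le Cb$.

*A large spread costs cross-entropy.* Let $M$ be the mass of the unseen rare arms. Since $\varphi(x)+\varphi(-x)\ge(1+|x|)/2$, the posterior expectation of $G(\hat r)$ is at least

$$\sum_{u\text{ rare, unseen}}\pi_u\sum_{a\text{ common}}\pi_a\big[\varphi(\hat r_u-\hat r_a)+\varphi(\hat r_a-\hat r_u)\big]\ge\frac{M(1+\Delta)}4 .$$

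We have $M\le k/n$ and $\mathbb EM\ge k/(16n)$, so $\mathbb E\sqrt M\ge\frac1{16}\sqrt{k/n}$. By Cauchy–Schwarz,

$$\mathbb E[M(1+\Delta)]\ge\frac{(\mathbb E\sqrt M)^2}{\mathbb E[(1+\Delta)^{-1}]}\gtrsim\frac K{nb}.$$

The claim now follows from (A2).

**Part 2.** Put $B=1/b$. The conditions on $b$ give $B\ge1$ and $\log(2B)\lesssim\log(2n/K)$. Lemma 3.2 gives $A_B\le8b$. By Theorem 3.1, the squared error is $O(b)$ and the excess cross-entropy is $O(b+K/(nb))$. The latter is $O(K/(nb))$ because $b^2\le K/n$. ∎

## Appendix F. Proof of Theorem 3.1

Step 1 is the standard comparison of KL divergence with Hellinger distance (Birgé and Massart, 1998). Step 2 combines three known devices: the affinity bound of Barron and Cover (1991) and Zhang (2006), localization as in Catoni (2007), and the shrinking of a convex body toward a minimizer (Blum and Kalai, 1999; Foster et al., 2018). Step 4 adapts the familiar representation of distances on a line by randomly shifted cuts.

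**Setup.** Record each sample as a pair $(w,l)$ of winner and loser. Let $P$ be its law and $P_n$ the empirical law. Put $d=|J|$ and $\Theta=[0,B]^J$. For $r\in\Theta$, define

$$X_r(w,l)=\big[\varphi(r_w-r_l)-\varphi(r^\star_w-r^\star_l)\big]\mathbf 1\{w,l\in J\}.$$

This function is convex in $r$ and at most $B+1$. Since $e^{-X_r}$ is a likelihood ratio, $Pe^{-X_r}=1$. With $\psi(u)=u-1+e^{-u}$, set

$$E(r)=PX_r=P\psi(X_r),\qquad H(r)=1-Pe^{-X_r/2}=\tfrac12P(1-e^{-X_r/2})^2 .$$

Then $H\le E/2$. The quantity $E$ is the part of $\mathcal E_{\mathsf{CE}}$ that comes from pairs within $J$. Thus $A:=\min_\Theta E\le A_B$, and the restriction $\hat r$ of $\hat r_B$ to $J$ satisfies

$$\mathcal E_{\mathsf{CE}}(\hat r_B)\le E(\hat r)+(B+1)\tau.\tag{3}$$

The loss of one sample varies by at most $\varphi(-B)-\varphi(B)=B$ over the box. Let $\xi$ be $B$ times the fraction of samples outside $J\times J$, so that $\mathbb E\xi=B\tau$. Optimality of $\hat r_B$ gives

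$$P_nX_{\hat r}\le P_nX_r+\xi\qquad\text{for all }r\in\Theta.\tag{4}$$

**Step 1: a pointwise comparison.** We claim that $\psi(u)\le(2+u_+)(1-e^{-u/2})^2$. Put $t=e^{-u/2}$.

For $t\ge1$, the claim reads $t^2-1-2\log t\le2(t-1)^2$. The two sides agree at $t=1$, and their derivatives satisfy $2t-2/t\le4(t-1)$.

For $t<1$, the claim reads $ut(2-t)\le(1-t)(3-t)$. This follows from $u=2\log(1/t)\le1/t-t$ and $(1+t)(2-t)\le3-t$.

Consequently, for every $r\in\Theta$,

$$E(r)\le8B\,H(r),\qquad E(r)\le18H(r)+P(X_r-7)_+ .\tag{5}$$

**Step 2: a bound for a perturbed estimator.** Let $Y_r=\min\{X_r,4\}$. Since $H(r)\ge\frac12(1-e^{-2})^2P(X_r>4)$,

$$Pe^{-Y_r/2}\le1-H(r)+e^{-2}P(X_r>4)\le1-H(r)/2 .$$

Put $W(r)=\frac n4H(r)-\frac n2P_nY_r$. By independence and (5), for each fixed $r$,

$$\mathbb Ee^{W(r)}\le e^{-nH(r)/4}\le e^{-nE(r)/(32B)} .$$

Let $S=\{r\in\Theta:E(r)\le A+d/n\}$, which has positive volume, and let $r^\circ$ minimize $E$. If $E(r)\le u$ and $L=\max\{1,nu/d\}$, then convexity gives $r^\circ+(r-r^\circ)/L\in S$. Hence $\operatorname{vol}\{E\le u\}\le L^d\operatorname{vol}(S)$. It follows that

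$$
\begin{aligned}
\mathbb E\int_\Theta e^{W(r)}dr&\le\int_0^\infty e^{-v}\operatorname{vol}\Big\{E\le\frac{32Bv}n\Big\}dv\\
&\le\Big(1+\frac{(32B)^d\,d!}{d^d}\Big)\operatorname{vol}(S)\le(64B)^d\operatorname{vol}(S).
\end{aligned}
$$

Let $\tilde r$ be uniform on $S$ and independent of the data. Put $\delta=1/(16B)$ and $r'=(1-\delta)\hat r+\delta\tilde r$. Given the data, $r'$ is uniform on a subset of $\Theta$ of volume $\delta^d\operatorname{vol}(S)$. Therefore $\mathbb Ee^{W(r')}\le(64B/\delta)^d$, and Jensen's inequality gives $\mathbb EW(r')\le2d\log(32B)$.

By convexity and (4), $P_nX_{r'}\le P_nX_{\tilde r}+\xi$. The right side has expectation at most $A+d/n+B\tau$. Substituting $Y_{r'}=X_{r'}-(X_{r'}-4)_+$ into $W(r')$, we obtain

$$\mathbb E\Big[\tfrac12H(r')+P_n(X_{r'}-4)_+\Big]\le\Gamma,\qquad\Gamma:=A+B\tau+\frac{5d\log(32B)}n.\tag{6}$$

**Step 3: removing the perturbation.** Reward differences under $r'$ and $\hat r$ differ by at most $2B\delta\le1$, and $\varphi$ is $1$-Lipschitz. So (6) gives

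$$\mathbb E\,P_n(X_{\hat r}-5)_+\le\Gamma.\tag{7}$$

For the Hellinger term, let $\omega(x)=(\sqrt{\sigma(x)},\sqrt{\sigma(-x)})$. Then

$$H(r)=\tfrac12\,\mathbb E_{(a,a')\sim\mu}\Big[\mathbf 1\{a,a'\in J\}\,\|\omega(r_a-r_{a'})-\omega(r^\star_a-r^\star_{a'})\|^2\Big].$$

The curve $\omega$ traverses a quarter of the unit circle with speed $v(x)=1/(4\cosh(x/2))$, and $|(\log v)'|\le1/2$. Fix $x$ and $|u|\le2B$.

- The arc from $x$ to $x+\delta u$ has length at most $v(x)\,\delta|u|\,e^{1/16}$.
- The arc from $x$ to $x+u$ has length at least $2v(x)(1-e^{-|u|/2})\ge v(x)|u|/(1+B)\ge v(x)|u|/(2B)$.

A chord is at least $2/\pi$ times its arc, and $\frac\pi2\cdot\frac{e^{1/16}}8<\frac14$. Thus

$$\|\omega(x+\delta u)-\omega(x)\|\le\tfrac14\|\omega(x+u)-\omega(x)\|.$$

Apply this to each pair, taking $x$ from $\hat r$ and $x+u$ from $\tilde r$. The triangle inequality in $L^2(\mu)$ gives

$$\sqrt{H(\hat r)}\le\sqrt{H(r')}+\tfrac14\Big(\sqrt{H(\hat r)}+\sqrt{H(\tilde r)}\Big).$$

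Hence $H(\hat r)\le4H(r')+H(\tilde r)$. Since $H(\tilde r)\le A+d/n\le\Gamma$, we conclude from (6) that

$$\mathbb EH(\hat r)\le9\Gamma.\tag{8}$$

When $J=[K]$, the inequality $(p-q)^2\le4(\sqrt p-\sqrt q)^2$ gives $\mathcal E_{\mathsf{SQ}}\le8H$. So (8) proves the second assertion of the theorem.

**Step 4: large losses.** For $w,l\in J$, let

$$V_r(w,l)=\big((r_l-r_w)_+-(r^\star_l-r^\star_w)_+-6\big)_+ ,$$

and let $V_r=0$ on all other pairs. Since $0\le\varphi(x)-(-x)_+\le\log2$,

$$(X_r-7)_+\le V_r\le(X_r-5)_+ .\tag{9}$$

We can write $V_r(w,l)=(y_l-y_w-6)_+$, where $y=r$ on pairs with $r^\star_w\ge r^\star_l$, and $y=r-r^\star$ on pairs with $r^\star_w<r^\star_l$. This division of the pairs does not depend on $r$. In both cases $y_l-y_w\le B$.

For $\theta\in[0,1)$ and $w,l\in J$, define

$$I_{r,\theta}(w,l)=\Big(\Big\lfloor\frac{y_l-6}B+\theta\Big\rfloor-\Big\lfloor\frac{y_w}B+\theta\Big\rfloor\Big)_+\in\{0,1\},$$

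and set it to zero on other pairs. The floor function is monotone and satisfies $\int_0^1\lfloor x+\theta\rfloor d\theta=x$. Therefore

$$V_r=B\int_0^1I_{r,\theta}\,d\theta.$$

Fix $\theta$. The function $I_{r,\theta}$ is determined by four integers per arm, namely two floors for each of the two choices of $y$. As $r$ ranges over $\Theta$, each $y_a$ ranges over an interval of length $B$. So each of these integers takes at most two values, however large $r^\star$ is. There are thus at most $16^d$ distinct functions $I_{r,\theta}$.

For a fixed $\{0,1\}$-valued function $I$,

$$\mathbb Ee^{-nP_nI}=\big(1-(1-e^{-1})PI\big)^n\le e^{-nPI/2}.$$

Equivalently, $\mathbb E\exp\big(\frac n2(PI-2P_nI)\big)\le1$. Summing over the family and applying Jensen's inequality gives

$$\mathbb E\max_{r\in\Theta}(PI_{r,\theta}-2P_nI_{r,\theta})\le\frac{2d\log16}n\le\frac{6d}n.$$

Integrating over $\theta$ yields $\mathbb E\sup_r(PV_r-2P_nV_r)\le6Bd/n$. Together with (7) and (9), this gives

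$$\mathbb E\,P(X_{\hat r}-7)_+\le2\Gamma+\frac{6Bd}n.\tag{10}$$

**Conclusion.** Combining (3), (5), (8) and (10),

$$\mathbb E\,\mathcal E_{\mathsf{CE}}(\hat r_B)\le164\,\Gamma+\frac{6Bd}n+(B+1)\tau\lesssim A_B+\frac{Bd}n+B\tau .\qquad∎$$

## Appendix G. Proof of Lemma 3.2

Sort the arms so that $r^\star_1\le\dots\le r^\star_K$, and put $f_i=\log(1+\pi_i/\lambda)$. Consider the gap vectors $(g_1,\dots,g_{K-1})$ that satisfy $0\le g_j\le r^\star_{j+1}-r^\star_j$ and

$$\sum_{j=a}^{b-1}g_j\ge\min\Big\{r^\star_b-r^\star_a,\ \sum_{i=a}^bf_i\Big\}\qquad\text{for all }a<b.\tag{11}$$

This set is compact and contains the true gaps. Choose $g$ in it with the smallest sum, and set $r_a=\sum_{j<a}g_j$.

**Range.** Each index $j$ with $g_j>0$ lies in an interval $\{a,\dots,b-1\}$ for which (11) is tight, since otherwise $g_j$ could be decreased. Take an inclusion-minimal family of tight intervals covering these indices.

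No index lies in three members of the family. Indeed, among three intervals with a common point, one is contained in the union of the other two. The term $f_i$ occurs in the constraint of an interval only if that interval contains $i-1$ or $i$. It therefore occurs for at most four members. Summing the tight constraints gives $\sum_jg_j\le4F$, so $r\in[0,4F]^K$.

**Loss.** For $a<b$, either $r_b-r_a=r^\star_b-r^\star_a$, or

$$\sum_{i=a}^bf_i\le r_b-r_a<r^\star_b-r^\star_a.$$

Let $q_i=\pi_i/(\lambda+\pi_i)$, so that $e^{-f_i}=1-q_i$ and $\pi_ie^{-f_i}=\lambda q_i$. By (A1),

$$\mathcal E_{\mathsf{CE}}(r)\le2\sum_{a<b}\pi_a\pi_b\prod_{i=a}^be^{-f_i}=2\lambda^2\sum_aq_a\sum_{b>a}q_b\prod_{a<i<b}(1-q_i).$$

The inner sum telescopes and is at most $1$. Since $q_a\le f_a$, we obtain $\mathcal E_{\mathsf{CE}}(r)\le2\lambda^2F$.

Finally, $F\le1/\lambda$. Taking $\lambda=4/B$ gives $4F\le B$, and hence $A_B\le2\lambda=8/B$. ∎
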